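\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ncov}{\mathit{ncov}}
\newcommand{\row}{\mathit{row}}
\newcommand{\obs}{\mathit{obs}}

\title{Reading Residual Finite-State Automata\\off the Columns of an Observation Table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kasprzik's two-step learner builds an observation table for the reversal of a regular language and turns the non-coverable columns into the states of an automaton. Her main theorem asserts that this automaton is the canonical RFSA. As printed, the theorem is false: it fails for $(aa)^*$. We prove that it holds exactly when the columns satisfy an easily tested closure condition, and that this condition can always be established without further queries. The proof rests on one identity between columns and residual languages and uses no earlier result about RFSAs.\\
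{\bf Keywords:} Grammatical inference, residual automata, observation tables, reversal
\end{abstract}

\section{Introduction}
In grammatical inference a learner has to identify a formal language from partial information about it. For regular languages this information is often kept in an {\em observation table}, whose rows become the states of the minimal deterministic automaton (DFA), as in Angluin's algorithm $L^*$ \cite{angluin}.

Another canonical description, sometimes exponentially smaller, is the {\em canonical residual finite-state automaton (RFSA)} of Denis et al.\ \cite{RFSA}. Bollig et al.\ \cite{bollig} learn it directly. Kasprzik \cite{kasprzik} proposes to run a DFA learner on the reversal of the target and to read the canonical RFSA off the {\em columns} of the final table. The correctness of this procedure is her main result (\cite{kasprzik}, Theorem 4). Her argument relies on the double-reversal theorem of \cite{RFSA}, which was later generalized by Tamm \cite{tamm} and treated anew by Ganty et al.\ \cite{ganty}.

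We give a direct proof that needs none of this theory. The statement has to be corrected first, because a DFA learner may stop before its table has enough columns. We prove the conclusion of the theorem for every table for which it is true, and we characterize those tables (Theorem \ref{main}). One additional step, which asks no queries and is idle whenever the original learner is right, then gives the conclusion for all regular languages and all underlying learners (Corollary \ref{full}). The correspondence between columns and residual languages that we use is classical \cite{brz,kameda,atomata}. We compare the proof to earlier ones in Section \ref{comp}.

\section{Basic notions and definitions}
Let $L\subseteq\Sigma^*$ be a regular language. We write $\overline{w}$ for the reversal of a string $w$ and put $\overline{L}:=\{\overline{w}\mid w\in L\}$. Automata may have any number of start states. A DFA has one, and its transition function may be partial; a condition such as $\delta(q,w)\in F$ is false if $\delta(q,w)$ is undefined.

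\begin{definition} A member of a finite family $\mathcal{C}$ of sets is {\em coverable in $\mathcal{C}$} if it is a union of other members. The empty union is allowed. The family of non-coverable members is $\ncov(\mathcal{C})$.\end{definition}
A coverable member is a union of strictly smaller ones, so induction along inclusion gives:
\begin{equation}\text{Every member of $\mathcal{C}$ is a union of members of $\ncov(\mathcal{C})$.}\tag{U}\label{U}\end{equation}

\begin{definition} The {\em residual languages (RLs)} of $L$ are the sets $w^{-1}L:=\{v\mid wv\in L\}$ for $w\in\Sigma^*$. Their number $I_L$ is finite. A RL is {\em prime} if it is non-coverable in the family of all RLs of $L$. Let $\mathcal{P}$ be the family of prime RLs.\end{definition}

\begin{definition}\label{can} For a family $\mathcal{G}$ of RLs of $L$, let $\mathcal{N}(\mathcal{G})$ be the automaton with state set $\mathcal{G}$ in which
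\[X\text{ is a start state iff }X\subseteq L,\qquad X\text{ is final iff }\varepsilon\in X,\qquad X\xrightarrow{a}Y\text{ iff }Y\subseteq a^{-1}X.\]
The {\em canonical RFSA} for $L$ is $\mathcal{N}(\mathcal{P})$.\end{definition}

\begin{definition} An {\em observation table} for a language $K$ consists of finite sets $S,E\subseteq\Sigma^*$ of row labels and {\em contexts}, with $\varepsilon\in E$, and of entries $\obs(s,e)\in\{0,1\}$ with $\obs(s,e)=1$ iff $se\in K$. Here $S=\textsc{red}\cup\textsc{blue}$, where \textsc{red} is non-empty and prefix-closed and $\textsc{blue}\subseteq\textsc{red}\cdot\Sigma\setminus\textsc{red}$. Put $\row(s):=\obs(s,\cdot)$. The table is {\em closed} if $\row(S)=\row(\textsc{red})$. It is {\em consistent} if $\row(s)=\row(t)$ implies $\row(sa)=\row(ta)$ whenever $a\in\Sigma$ and $sa,ta\in S$.\end{definition}

A closed and consistent table {\em represents} the DFA with state set $Q=\row(\textsc{red})$, start state $q_0=\row(\varepsilon)$, final states $F=\{\row(s)\mid\obs(s,\varepsilon)=1\}$, and transitions $\delta(\row(s),a)=\row(sa)$ for $sa\in S$. Induction on the length of $s$ gives $\delta(q_0,s)=\row(s)$ for all $s\in S$. In particular, every state is reachable.

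\section{Inferring a RFSA from the columns of a table}
\subsection{The two-step algorithm and its correctness}
The first step of the learner in \cite{kasprzik} obtains, from any suitable algorithm, a table $T'$ with contexts $E'$ that represents the minimal DFA $\mathcal{A}=(\Sigma,Q,q_0,F,\delta)$ for $\overline{L}$. For $e\in\Sigma^*$, $p\subseteq Q$ and $a\in\Sigma$ put
\[c(e):=\{q\in Q\mid\delta(q,e)\in F\},\qquad\overline{\delta}(p,a):=\{q\in Q\mid\delta(q,a)\in p\}.\]
Thus $c(\varepsilon)=F$ and $c(ae)=\overline{\delta}(c(e),a)$. For a row label $s$ we have $\row(s)\in c(e)$ iff $se\in\overline{L}$. So for $e\in E'$ the set $c(e)$ is the column of $e$, viewed as the set of rows in which it has a $1$. Let $C:=\{c(e)\mid e\in E'\}$.

The second step deletes $(1)$ duplicate red rows and duplicate columns, $(2)$ rows and columns without a $1$, and $(3)$ columns that are unions of other columns. It returns the automaton $\mathcal{R}$ whose states are the remaining columns, i.e., the members of $\ncov(C)$, and in which
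\[p\text{ is a start state iff }p\subseteq F,\qquad p\text{ is final iff }q_0\in p,\qquad p\xrightarrow{a}p'\text{ iff }p'\subseteq\overline{\delta}(p,a).\]
In \cite{kasprzik} rows are named by representatives and $\overline{\delta}$ is taken from the trimmed table. This gives the same automaton: by \eqref{U} the remaining columns still separate distinct rows, and a row without a $1$ belongs to no $p$ or $p'$ and so affects none of the three tests.

Theorem 4 of \cite{kasprzik} claims that $\mathcal{R}$ is always the canonical RFSA for $L$. Consider, however, $L=\overline{L}=(aa)^*$. The first hypothesis of $L^*$ comes from the left table in Figure \ref{ex}. It is correct, so $L^*$ stops, and $\mathcal{R}$ has one state and accepts only $\varepsilon$. The canonical RFSA has the two states $(aa)^*$ and $a(aa)^*$. The example also refutes Corollary 5 of \cite{kasprzik}, which equates the number of prime RLs with the least number of contexts that separate the states of the minimal DFA.

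\begin{figure}[ht]
\[\begin{array}{c|c}&\varepsilon\\\hline\varepsilon&1\\a&0\\\hline aa&1\end{array}
\hspace{3cm}
\begin{array}{c|cc}&\varepsilon&a\\\hline\varepsilon&1&0\\a&0&1\\aa&1&1\\\hline aaa&1&0\end{array}\]
\caption{Two tables that represent the minimal DFA but have too few columns}\label{ex}
\end{figure}

The deletions are not the cause of the failure. The right table represents the minimal DFA for $\{a^k\mid k\not\equiv1\pmod 3\}$ and is left unchanged by $(1)$--$(3)$. It has two columns, whereas the three RLs are pairwise incomparable and hence all prime. Both tables lack the following property, a column version of the RFSA-closedness of Bollig et al.\ \cite{bollig}.

\begin{definition} $T'$ is {\em column-closed} if $c(ae)$ is a union of members of $C$ for all $e\in E'$ and $a\in\Sigma$.\end{definition}

We first identify $\mathcal{R}$ for an arbitrary $T'$. Let $\mathcal{C}:=\{\overline{e}^{-1}L\mid e\in E'\}$.

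\begin{lemma}\label{dict} $\mathcal{R}$ is isomorphic to $\mathcal{N}(\ncov(\mathcal{C}))$. Moreover, $T'$ is column-closed iff $a^{-1}X$ is a union of members of $\mathcal{C}$ for all $X\in\mathcal{C}$ and $a\in\Sigma$.\end{lemma}
{\bf Proof.} For $p\subseteq Q$ let $\varphi(p):=\{w\mid\delta(q_0,\overline{w})\in p\}$. As every state is reachable, $\varphi$ takes preimages under a map onto $Q$. Hence it is injective, and it preserves and reflects inclusions and unions. For every $e\in\Sigma^*$,
\begin{equation}\varphi(c(e))=\{w\mid\overline{w}e\in\overline{L}\}=\{w\mid\overline{e}w\in L\}=\overline{e}^{-1}L.\tag{$*$}\label{key}\end{equation}
So $\varphi$ maps $C$ bijectively to $\mathcal{C}$, and $\ncov(C)$ to $\ncov(\mathcal{C})$. Let $p=c(e)$. Applying \eqref{key} to $\varepsilon$ and to $ae$ gives $\varphi(F)=L$ and $\varphi(\overline{\delta}(p,a))=a^{-1}\varphi(p)$, and by definition $q_0\in p$ iff $\varepsilon\in\varphi(p)$. Thus $\varphi$ turns the three tests defining $\mathcal{R}$ into those of Definition \ref{can}, and column-closedness into the stated condition.\hfill$\blacksquare$

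\begin{theorem}\label{main} The following are equivalent:
\begin{itemize}
\item[(a)] $T'$ is column-closed.
\item[(b)] Every prime RL of $L$ has a column in $T'$, i.e., $\mathcal{P}\subseteq\mathcal{C}$.
\item[(c)] $\mathcal{R}$ is the canonical RFSA for $L$, up to isomorphism.
\item[(d)] $\mathcal{R}$ recognizes $L$.
\end{itemize}\end{theorem}
{\bf Proof.} By Lemma \ref{dict} we may replace $C$ by $\mathcal{C}$ and $\mathcal{R}$ by $\mathcal{N}(\ncov(\mathcal{C}))$.

(a)$\Rightarrow$(b). We have $L\in\mathcal{C}$, and $a^{-1}$ commutes with unions. By induction on $w$, every $w^{-1}L$ is therefore a union of members of $\mathcal{C}$. If it is prime it must be one of them.

(b)$\Rightarrow$(c). A prime RL is not coverable in $\mathcal{C}$. Every other member of $\mathcal{C}$ is a union of prime RLs by \eqref{U}, and hence is coverable in $\mathcal{C}$. So $\ncov(\mathcal{C})=\mathcal{P}$.

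This establishes correctness. The two remaining implications show that hypothesis (a) cannot be weakened.

(c)$\Rightarrow$(d). By \eqref{U}, the start states of $\mathcal{N}(\mathcal{P})$ have union $L$, and the $a$-successors of a state $X$ have union $a^{-1}X$. Inductively, the states reached by $w$ have union $w^{-1}L$. So one of them is final iff $w\in L$.

(d)$\Rightarrow$(a). A path $X\xrightarrow{w}Y$ implies $Y\subseteq w^{-1}X$. Given $v\in u^{-1}L$, take an accepting path $X_0\xrightarrow{u}X\xrightarrow{v}Y$. From $X_0\subseteq L$ and $\varepsilon\in Y$ we get $v\in X\subseteq u^{-1}L$. Hence every RL is a union of members of $\mathcal{C}$, which gives (a).\hfill$\blacksquare$

\medskip
To repair the learner we insert one modification before $(1)$--$(3)$:
\begin{itemize}
\item[$(0)$] While some $c(ae)$ with $e\in E'$ and $a\in\Sigma$ differs from the union of the columns it contains, add $ae$ to $E'$ and fill in the new entries by running $\mathcal{A}$.
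\end{itemize}

\begin{corollary}\label{full} For every regular language $L$ and every table $T'$ representing the minimal DFA for $\overline{L}$, the automaton obtained after $(0)$--$(3)$ is the canonical RFSA for $L$. Step $(0)$ asks no queries, and it leaves $T'$ unchanged iff the original learner is correct on $T'$.\end{corollary}
{\bf Proof.} The new entries are correct because $\mathcal{A}$ recognizes $\overline{L}$. Labels with equal rows lead $\mathcal{A}$ to the same state and thus receive equal entries, so the table still represents $\mathcal{A}$. By \eqref{key}, each round adds a new RL to $\mathcal{C}$. Hence $(0)$ stops after fewer than $I_L$ rounds. Its stopping condition is column-closedness, and Theorem \ref{main} gives the claims.\hfill$\blacksquare$

\subsection{Comparison to other proofs: Prerequisites and complexity}\label{comp}
The argument in \cite{kasprzik} imports three results from \cite{RFSA}: the double-reversal theorem for RFSAs, the correspondence between non-coverable sets of states and prime RLs, and the fact that every RFSA has a state for each prime RL of its language. The error lies in the use of the third. It is applied to $\mathcal{R}$ in order to obtain (b), but this presupposes (d), which has not been shown. If (b) is granted, the whole argument together with its imported results is replaced by Lemma \ref{dict} and the three sentences proving (b)$\Rightarrow$(c).

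A corrected theorem could also be derived from later treatments of double reversal. Tamm \cite{tamm} characterizes the automata for which the construction of \cite{RFSA} yields the canonical RFSA. Ganty et al.\ (\cite{ganty}, Theorem 18) obtain a double-reversal theorem in one line, after developing automata constructions from left and right quasiorders, proving their duality, and comparing the quasiorders defined by languages with those defined by automata. These results are more general than we need, since they admit non-deterministic input. They also range over all strings, so the passage to the contexts of a given table would still have to be supplied. In our setting determinism makes $\varphi$ a preimage map. The states, start states, final states and transitions of $\mathcal{R}$ can then be compared with the definition of the canonical RFSA directly, with no intermediate automaton and no need to determine first what any state accepts.

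Identity \eqref{key} itself is not new. It underlies Brzozowski's minimization method \cite{brz} and the matrix of Kameda and Weiner \cite{kameda}, and the sets $\varphi(\{q\})$ are the atoms of Brzozowski and Tamm \cite{atomata}; see \cite{myers,bell} for lattice-theoretic accounts. What we add is the observation that this identity suffices for the learner, along with the exact condition and the repair. We know of no published correction of \cite{kasprzik}. A software project \cite{repo}, whose contents we have not examined, appears from its title to treat the same approach, and we claim no priority for noticing the error.

The repaired learner asks exactly the queries that the underlying algorithm asks for $\overline{L}$. Its second step can take time exponential in $n=|Q|$, and a standard example shows that no repair avoids this. Let $n$ be even, let two letters generate all permutations of $Q$, and let $|F|=n/2$. The sets $c(e)$, $e\in\Sigma^*$, are then all subsets of size $n/2$. They separate the states, so $\mathcal{A}$ is minimal. They are pairwise incomparable, so by \eqref{key} the canonical RFSA for $L$ has $\binom{n}{n/2}$ states. By contrast, $L^*$ ends with at most $n$ columns, since every context it adds increases the number of distinct red rows.

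\section{Conclusion}
Once a table represents a DFA for $\overline{L}$, its columns are copies of RLs of $L$, with the same inclusions and unions. A DFA learner needs only enough columns to separate the rows, whereas the canonical RFSA needs enough to generate every RL by unions. Column-closedness expresses exactly this requirement. Since it can be enforced from the learned DFA alone, the two-step method remains available in every learning setting considered in \cite{kasprzik}, including those without a membership oracle.

\end{document}
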